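# An adaptivity hierarchy for testing parallel decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-junta can be evaluated by reading $k$ input bits in one round. We study testing for functions $f\colon\{0,1\}^n\to\{\pm1\}$ that can be evaluated by reading $k$ bits in several rounds. Fix a constant $r\ge 1$, let $k$ be large, and let $n\ge k^{36}$. We show that $(r+1)$-round decision trees of depth $k$ can be distinguished from functions that are $0.49$-far from all decision trees of depth $k^4$ using $\mathrm{poly}(k)\log n$ queries in $r+1$ rounds, whereas $r$ rounds require $2^{k^{\Omega(1/r)}}$ queries. The same construction shows that distinguishing depth $k$ from far from depth $\mathrm{poly}(k)$ with $\mathrm{poly}(k)\log n$ queries requires $\Omega(\log k)$ rounds. With no slack in the depth, we prove that the non-adaptive query complexity of testing two-round trees is $2^{\widetilde\Theta(\sqrt k)}$, for constant $\epsilon\le0.49$ and $k^6\le n\le 2^k$. The corresponding complexity for juntas is $\widetilde\Theta(k^{3/2})$.

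## 1 Introduction

This paper relates two kinds of adaptivity: that of a property tester, and that of the computation it is trying to recognize. A tester has query access to a function $f\colon\{0,1\}^n\to\{\pm1\}$. It *distinguishes $\mathcal C$ from $\epsilon$-far from $\mathcal C'$* if it accepts each $f\in\mathcal C$ with probability at least $5/6$, and rejects with probability at least $5/6$ each $f$ that differs from every member of $\mathcal C'$ on at least an $\epsilon$ fraction of inputs. When $\mathcal C=\mathcal C'$ it is an *$\epsilon$-tester* for $\mathcal C$. An *$r$-round* tester submits its queries in $r$ batches, each of which may depend on the answers to earlier batches. One-round testers are called *non-adaptive*.

Rounds also measure the complexity of $f$ itself. Let $\mathcal T_{r,k}$ be the class of functions computed by a deterministic algorithm that reads at most $k$ input bits in total, in at most $r$ batches. We call these *$r$-round decision trees of depth $k$*; the model goes back to Valiant [Val75]. The class $\mathcal T_{1,k}$ consists of the $k$-juntas, and $\mathrm{DT}_k:=\mathcal T_{k,k}$ consists of all decision trees of depth $k$.

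Juntas are well understood. Fischer et al. [FKRSS04] tested them non-adaptively with $\mathrm{poly}(k)/\epsilon$ queries. Blais gave a non-adaptive tester with $\widetilde O(k^{3/2})/\epsilon$ queries [Bla08] and an adaptive one with $O(k\log k+k/\epsilon)$ queries [Bla09]. Chen, Servedio, Tan, Waingarten and Xie [CSTWX17] proved that the non-adaptive bound is essentially optimal. So adaptivity helps for juntas, but only polynomially.

The hard functions of [CSTWX17] have the form $f(x)=h_{\Gamma(x)}(x)$. A hidden set of variables spells out an address $\Gamma(x)$, and the address selects a small junta. These functions are built as two-round decision trees, which suggests a question. *Can a non-adaptive tester efficiently recognize functions of this form? More generally, how many rounds does it take to recognize an $r$-round computation?*

Previous work does not seem to address this. Blanc, Lange and Tan [BLT22] gave an adaptive algorithm that, for constant $\epsilon$, distinguishes depth $k$ from far from depth $\mathrm{poly}(k)$ with $\mathrm{poly}(k)\log n$ queries. It selects one variable per step for $\mathrm{poly}(k)$ steps, and we know of no earlier result showing that polynomially many queries require any adaptivity for this task. Canonne and Gur [CG17] proved round hierarchies for properties built from codes and for cycle-freeness in bounded-degree graphs. Bounds of the form $2^{\widetilde\Theta(\sqrt k)}$ are known for non-adaptive *tolerant* junta testing [PRW22, CDLNS24, NP24]. The problems studied here involve no tolerance.

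### 1.1 Our results

Our main result is that an efficient tester needs as many rounds as the tree it is testing, even with polynomial slack in the depth, provided that this number is $o(\log k)$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $k$, all $1\le r\le c_0\log k$ and all $n\ge k^{36}$. The task of distinguishing $\mathcal T_{r+1,k}$ from $0.49$-far from $\mathrm{DT}_{k^4}$*

1. *can be solved in $r+1$ rounds with $\mathrm{poly}(k)\log n$ queries;*
2. *requires $k^{\Omega(k^{1/(2r+26)})}$ queries in $r$ rounds.*

The construction also shows that the algorithm of [BLT22] cannot be compressed into a constant number of rounds.

**Corollary 2.** *Fix an integer $C\ge1$ and let $n=k^{9C}$. Any algorithm that distinguishes $\mathrm{DT}_k$ from $0.49$-far from $\mathrm{DT}_{k^C}$ with at most $k^C\log n$ queries uses $\Omega(\log k)$ rounds.*

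With a larger polynomial for $n$, the corollary extends to Fourier degree, certificate complexity, block sensitivity and sensitivity. Each of these is at most the decision tree depth and is polynomially related to it [BdW02, Hua19].

For non-adaptive testers and two-round trees, we also treat the standard problem with no slack.

**Theorem 3.** *For all $k,n\ge2$ and $0<\epsilon<1/2$, the class $\mathcal T_{2,k}$ has a non-adaptive $\epsilon$-tester that makes $(k/\epsilon)^{O(\sqrt k)}\log n$ queries. If $k$ is sufficiently large, $n\ge k^6$ and $\epsilon\le0.49$, then every non-adaptive $\epsilon$-tester for $\mathcal T_{2,k}$ makes $2^{\Omega(\sqrt k)}$ queries.*

All our lower bounds allow two-sided error. We do not know whether the exponent in Theorem 1 must decay with $r$, or whether $O(\log k)$ rounds suffice in Corollary 2 for large $C$.

### 1.2 High-level overview of our approach

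Theorem 1 and Corollary 2 follow from two more general statements, as shown in Appendix A.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$, $k\ge2$ and $s=c\,k^{1/(2r+26)}$. Suppose that $k\le K\le k^s$ and $n\ge K^9$. Then any $r$-round algorithm that distinguishes $\mathcal T_{r+1,k}$ from $0.49$-far from $\mathrm{DT}_K$ makes more than $k^s$ queries.*

**Theorem 5.** *Let $k,n\ge2$, $1\le r\le k$, $0<\epsilon<1/2$ and $K=\lceil40r^2k^3/\epsilon\rceil$. There is an $r$-round algorithm that distinguishes $\mathcal T_{r,k}$ from $\epsilon$-far from $\mathcal T_{r,K}$ with $\mathrm{poly}(k/\epsilon)\log n$ queries.*

For constant $r$, Theorem 4 permits slack as large as $K=2^{k^{\Omega(1)}}$.

We start from the observation of [CSTWX17] that a hidden address forces locality: two non-adaptive queries with the same address are very likely to be close in Hamming distance. As in [PRW22, CDLNS24], we place behind each address a function whose global structure cannot be seen locally. Two obstacles remain.

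**Making each address cost a round.** Nested addresses have been used for monotonicity testing [CWX17, CCCPS25]. Simply nesting the addresses of [CSTWX17] would not work here. By examining the neighbors of one point, a tester could find the address variables along that point's entire path in a single round.

We therefore build addresses from *counters*, which are long signed sums of input bits, rounded to a coarse grid. Most counters lie far from a rounding boundary, so small perturbations reveal nothing about their variables. We choose the lengths so that the level-$j$ address confines the tester to perturbations too small to disturb most deeper counters. The tester can then uncover only one level per round.

**Building the leaves.** A leaf must be a small junta in one case and far from all shallow trees in the other. Our leaves output the parity of the number of open *locks*. A lock has $w$ circular *dials*, driven by counters, and it opens when all of them lie in a prescribed window.

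In the no-case we double the circumference of every dial and use $2^w$ times as many locks. The locks that are close to opening at a given point then have exactly the same distribution as in the yes-case. Globally, however, there are now too many locks for a shallow tree to inspect.

Our algorithms adapt known tools. Theorem 5 is a batched version of the noisy-influence method of [BLT22], analyzed by pruning low-influence variables as in [BLQT21]. The upper bound in Theorem 3 combines the random-subset test of [FKRSS04] with the local estimation method of Nadimpalli and Patel [NP24].

### 1.3 Organization and notation

Section 2 constructs the hard distributions. Section 3 introduces an idealized oracle under which they are identical, and Section 4 compares it with the true oracle to prove Theorem 4. Sections 5 and 6 prove Theorems 5 and 3, respectively, and each sets its own parameters.

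Logarithms are base 2. We write $d(x,y)$ for the fraction of coordinates on which two strings differ, and $\mathrm{dist}$ for the distance between functions under the uniform distribution. The function $f_{C\to x}$ on $\{0,1\}^n$ is obtained from $f$ by fixing the coordinates in $C$ to their values in $x$. A *$\beta$-random set* contains each element of $[n]$ independently with probability $\beta$. The random string $x^U$ is obtained from $x$ by uniformly resampling the coordinates in $U$.

We use the following standard facts [O'D14]. Functions in $\mathrm{DT}_k$ have Fourier degree at most $k$. If $h$ is $\pm1$-valued, $y$ is uniform, and $\mathcal T_{0,k}$ denotes the constant functions, then

$$
\mathbf E[h(y)h(y^U)]=\sum_{S\cap U=\emptyset}\widehat h(S)^2,
\qquad
2\,\mathrm{dist}(h,\mathcal T_{0,k})\le\mathrm{Var}(h)\le4\,\mathrm{dist}(h,\mathcal T_{0,k}). \tag{1}
$$

The influence of variable $i$ is $\mathrm{Inf}_i(h)=\sum_{S\ni i}\widehat h(S)^2$.

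## 2 The $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ distributions

Fix $r,k,s,K,n$ as in Theorem 4. Set

$$
L=\left\lfloor\frac{\log k}{20}\right\rfloor,\qquad
B=\left\lfloor\frac{k^{1/(2r+26)}}{128}\right\rfloor,\qquad
\Delta=BL,\qquad m=32^L\Delta,
$$

$$
w=\lceil3\log K\rceil,\qquad P=4\Delta^2,\qquad u=8P^2,\qquad p_{r+1}=8u,\qquad t_{r+1}=8p_{r+1}^2=2^{23}\Delta^8.
$$

For $j\le r$, set

$$
p_j=8\Delta,\qquad t_j=128B\,t_{j+1},\qquad \delta_j=\Delta/t_{j+1}.
$$

The hypothesis $k\le k^s$ forces $k^{1/(2r+26)}\ge1/c$. By taking $c$ small, we may therefore assume that $k,B,L$ exceed any desired constant and that $\Delta\ge100s\log k$. In particular,

$$
r+1\le K\le k^s\le2^{\Delta/100},\qquad w\le\Delta,\qquad K^3\le 2^w\le2K^3. \tag{2}
$$

The two distributions differ in one parameter:

$$
Q=P\ \text{ in }\mathcal D_{\rm yes},\qquad Q=2P\ \text{ in }\mathcal D_{\rm no}.
$$

Let $\mu=(Q/P)^w$ and $W=\{0,\dots,P-2\Delta-1\}$. All random choices below are independent.

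1. A **counter of level $j\in[r+1]$** has a linear form $\ell(x)=\sum_{a=1}^{t_j}\sigma_ax_{i_a}$, with uniform $i_a\in[n]$ and $\sigma_a\in\{\pm1\}$, and a uniform offset $\theta\in\{0,\dots,2p_j-1\}$. Its *digit* at $x$ is $\lfloor(\theta+\ell(x))/p_j\rfloor$.

2. A **dial** has $u$ counters of level $r+1$ and a uniform offset $\psi\in\{-\Delta,\dots,Q-\Delta-1\}$. Its *position* at $x$ is $(\psi+o(x))\bmod Q$, where $o(x)$ is the number of its counters with an odd digit.

3. A **lock** has $w$ dials. It is *open* at $x$ if all their positions lie in $W$.

4. A **leaf**, or node of level $r+1$, has $N\sim\mathrm{Poisson}(40\mu)$ locks. It outputs $(-1)^{\#\text{open locks}}$, except that it always outputs $1$ if $N>\Delta\mu$.

5. A **node of level $j\le r$** has $m$ counters of level $j$. The *address* of $x$ is the vector of their digits. The node has an independent child of level $j+1$ for each possible address, and it passes $x$ to the corresponding child.

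The random function $f$ is the one computed by a node of level 1.

The first lemma records how the scales of the levels interact.

**Lemma 6.** *Fix $x,y\in\{0,1\}^n$ and $j\le r$. Let $D=\ell(x)-\ell(y)$ for a random counter.*

1. *If $d(x,y)>\delta_j$ and the counter has level $j$, then $\Pr[D\ge p_j]\ge32^{-L}$.*
2. *If $d(x,y)\le\delta_j$ and the counter has level greater than $j$, then $\Pr[|D|>\Delta]\le2e^{-0.4\Delta}$.*

*Proof.* Let $\delta=d(x,y)$. The terms of $D$ are independent. Each equals $1$ with probability $\delta/2$, equals $-1$ with probability $\delta/2$, and is otherwise zero.

For the first part, split the terms into $L$ equal groups. A group sum $X$ is symmetric, with variance $v=\delta t_j/L\ge128B^2$ and fourth moment at most $3v^2+v\le4v^2$. The Paley–Zygmund inequality gives $\Pr[X^2\ge v/2]\ge1/16$, so $\Pr[X\ge8B]\ge1/32$. If this happens in every group, then $D\ge8BL=p_j$.

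For the second part, the length $t$ of the counter satisfies $\delta t\le\Delta$. Hence $\mathbf E[e^{\pm D}]=(1+\delta(\cosh1-1))^t\le e^{0.6\Delta}$, and Markov's inequality applies. ∎

### 2.1 Functions drawn from $\mathcal D_{\rm yes}$ are $(r+1)$-round trees

**Lemma 7.** *Every function in the support of $\mathcal D_{\rm yes}$ belongs to $\mathcal T_{r+1,k}$.*

*Proof.* In round $j$, read the variables of all counters at the current node of level $j$. A nonconstant leaf has at most $\Delta$ locks. So the number of bits read is at most

$$
\begin{aligned}
m\sum_{j\le r}t_j+\Delta wu\,t_{r+1}
&\le2^{24}\,32^L\Delta^9(128B)^r+2^{30}\Delta^{14}\\
&\le32^LL^{14}(128B)^{r+13}\le k^{1/4}L^{14}k^{1/2}\le k.
\end{aligned}\tag{3}
$$

∎

### 2.2 Most functions drawn from $\mathcal D_{\rm no}$ are far from depth $K$

The idea is that a tree of depth $K$ touches at most $K$ locks, each of which is rarely open. The untouched locks still make the output nearly unbiased. We first need an anticoncentration bound.

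**Claim 8.** *Let $a$ be a positive integer. Let $Z$ be a sum of $t\ge8a^2$ independent bits, each with mean in $[1/4,3/4]$. If $A\subseteq\mathbb Z$ is disjoint from $A+a$, then $\Pr[Z\in A]\le3/4$.*

*Proof.* Each bit can be sampled by tossing a fair coin with probability $1/2$, and a suitably biased coin otherwise. Let $F\sim\mathrm{Bin}(t,1/2)$ be the number of fair coins used.

The total variation distance between $\mathrm{Bin}(F,1/2)$ and its shift by one equals its largest point probability, which is at most $(F+1)^{-1/2}$. Since $\mathbf E[1/(F+1)]\le2/t$, we obtain

$$
d_{\rm TV}(Z,Z+a)\le a\sqrt{2/t}\le1/2.
$$

Therefore $\Pr[Z\in A]\le\Pr[Z\in A+a]+1/2\le3/2-\Pr[Z\in A]$. ∎

**Lemma 9.** *With probability $1-O(1/K)$, a function $f\sim\mathcal D_{\rm no}$ is $0.49$-far from $\mathrm{DT}_K$.*

*Proof.* For a lock $b$, let $\pi_b$ be the probability that it is open at a uniform point of $\{0,1\}^n$. Suppose that no index is repeated in $b$. Claim 8 with $a=p_{r+1}$, applied to even digits and then to odd digits, shows that each digit is odd with probability in $[1/4,3/4]$. Claim 8 with $a=P$ then shows that each dial lies in $W$ with probability at most $3/4$. Thus, for every choice of offsets,

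$$
\pi_b\le(3/4)^w\le1/K. \tag{4}
$$

Call a leaf *regular* if

- (a) $20\cdot2^w\le N\le\Delta2^w$;
- (b) no index is repeated among the counters of the leaf and its ancestors; and
- (c) its locks satisfy $\sum_b\pi_b\ge5$.

Fix $x$. The nodes on its path are independent draws, because each child is independent of the counters that select it. Condition (a) fails with probability $O(2^{-w})$ by Chebyshev's inequality. Given (a), inequality (3) bounds the number of indices on the path by $2^wk\le2K^4$. So (b) fails with probability at most $2K^8/n\le2/K$.

Now fix $N$ and all the counters so that (a) and (b) hold. Over the choice of dial offsets, the $\pi_b$ are independent, lie in $[0,1/K]$, and have mean

$$
\left(\frac{|W|}{2P}\right)^w=2^{-w}\left(1-\frac1{2\Delta}\right)^w\ge2^{-w-1}.
$$

Their sum has mean at least 10, and its variance is at most $1/K$ times its mean. Hence (c) fails with probability $O(1/K)$. By Markov's inequality, with probability $1-O(1/K)$ at most a $0.01$ fraction of inputs reach an irregular leaf.

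Fix such an $f$, and let $g\in\mathrm{DT}_K$. For uniform $x$, reveal in order:

- the variables of the internal nodes on its path;
- the variables read by $g$;
- all variables of each lock at the resulting leaf in which $g$ read a variable.

The unrevealed bits remain uniform. At a regular leaf, $g$ touches at most $K$ locks. The other locks open independently, and by (4) their probabilities sum to at least 4. The conditional expectation of $f(x)g(x)$ therefore has absolute value at most

$$
\prod_{b\text{ untouched}}(1-2\pi_b)\le e^{-8}.
$$

It follows that $|\mathbf E[fg]|\le0.01+e^{-8}<0.02$, so $\mathrm{dist}(f,g)>0.49$. ∎

## 3 An idealized oracle

Fix a deterministic $r$-round algorithm that makes at most $q\le k^s$ queries. We describe two oracles, each of which builds the tree as the queries arrive. Queries within a round are processed in a fixed order.

**The true oracle.** Sample in advance a *stock* of $q$ independent nodes of each level, without their children. When a query needs a node that does not yet exist, take the next unused node of that level from the stock. That query becomes the node's *anchor* $a$. At this node, interpret offsets relative to the anchor, so that

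$$
\text{digit}(x)=\left\lfloor\frac{\theta+\ell(x)-\ell(a)}{p}\right\rfloor,
\qquad
\text{position}(x)=\big(\psi+o(x)-o(a)\big)\bmod Q, \tag{5}
$$

where $p=p_j$ at level $j$.

The answers have the same distribution as those of the random function from Section 2. Indeed, a new node is independent of the preceding history. For fixed $a$, the offset $(\theta-\ell(a))\bmod2p$ is uniform and independent of $\ell$. Reducing it modulo $2p$ shifts the counter's digit by an even constant, which affects neither equality of addresses nor parities. Likewise, $(\psi-o(a))\bmod Q$ is uniform and independent of the counters.

Call a counter *quiet* if $\Delta\le(\theta\bmod p)<p-\Delta$, and *exposed* otherwise. For a quiet counter,

$$
|\ell(x)-\ell(a)|\le\Delta\quad\Longrightarrow\quad\text{digit}(x)=\text{digit}(a)=\lfloor\theta/p\rfloor. \tag{6}
$$

Call a lock *live* if each of its dials has $\psi<P-\Delta$. In the yes-case every lock is live.

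**The ideal oracle.** This oracle uses the same procedure with two changes.

1. On a query from round $j$, every quiet counter of level greater than $j$ is given the digit $\lfloor\theta/p\rfloor$. Its linear form is not inspected.
2. A leaf ignores the cap on $N$ and discards the locks that are not live. It counts a live lock as open if the integers $\psi+o(x)-o(a)$ of its dials all belong to $W$, without reduction modulo $Q$.

**Lemma 10.** *The algorithm's transcript with the ideal oracle has the same distribution in the yes-case and the no-case.*

*Proof.* A lock is live with probability $(P/Q)^w=1/\mu$. By Poisson thinning, in both cases a leaf has $\mathrm{Poisson}(40)$ independent live locks. Their counters have the original distribution, and their dial offsets are uniform in $\{-\Delta,\dots,P-\Delta-1\}$. Neither the internal nodes nor the ideal oracle's rules depend on $Q$. ∎

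## 4 Reducing the true oracle to the ideal oracle

Run the algorithm with the ideal oracle, and consider three bad events.

- $E_1$: The stock contains an internal node with fewer than $m/2$ quiet counters, a leaf with $N>\Delta\mu$, or a dial with more than $\Delta$ exposed counters.
- $E_2$: For some $j\le r$, there are queries $x,y$ from the first $j$ rounds with $d(x,y)>\delta_j$, and a stock node of level $j$ all of whose quiet counters satisfy $|\ell(x)-\ell(y)|<p_j$.
- $E_3$: For some $j\le r$, there are queries $x,y$ from the first $j$ rounds with $d(x,y)\le\delta_j$, and a quiet counter in the stock, of level greater than $j$, with $|\ell(x)-\ell(y)|>\Delta$.

**Claim 11.** *In both cases, $\Pr[E_1\cup E_2\cup E_3]\le2^{-\Omega(\Delta)}$.*

*Proof.* Markov's inequality applied to $e^N$ gives

$$
\Pr[N>\Delta\mu]\le e^{(40(e-1)-\Delta)\mu}\le e^{-\Delta/2}.
$$

If none of the $q$ leaves exceeds the cap, then by (2) and (3) the stock has at most $(r+1)q\cdot2K^4\le2^{\Delta/15}$ counters.

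An internal counter is quiet with probability $3/4$. By Hoeffding's inequality, an internal node has fewer than $m/2$ quiet counters with probability at most $e^{-m/8}\le e^{-\Delta}$. The number of exposed counters in a dial is binomial with mean $2\Delta u/p_{r+1}=\Delta/4$. It exceeds $\Delta$ with probability at most $e^{(e-1)\Delta/4-\Delta}\le e^{-\Delta/2}$. A union bound gives $\Pr[E_1]\le2^{-\Omega(\Delta)}$.

Next fix $j\le r$. Condition on the entire stock except for the linear forms of the quiet counters of levels $j,\dots,r+1$. This determines whether $E_1$ occurs; suppose that it does not.

The ideal oracle inspects none of the withheld forms before round $j$. Hence the conditioning also determines all queries of the first $j$ rounds. Since quietness depends only on offsets, the withheld forms remain independent with their original distributions.

We may therefore apply Lemma 6. A given pair of queries and a given node witness $E_2$ with probability at most $(1-32^{-L})^{m/2}\le e^{-\Delta/2}$. A given pair and a given counter witness $E_3$ with probability at most $2e^{-0.4\Delta}$. Summing over all choices, including $j$, and using (2),

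$$
\Pr[(E_2\cup E_3)\setminus E_1]\le rq^2\,2^{\Delta/15}\cdot3e^{-0.4\Delta}=2^{-\Omega(\Delta)}. \qquad∎
$$

**Claim 12.** *If no bad event occurs, then the true and ideal oracles produce the same transcript from the same stock.*

*Proof.* We show by induction on the queries that the two runs have the same paths, anchors and answers. Suppose this holds so far. The next query $x$ is then the same in both runs. Let $j\le r$ be its round.

The oracles use the same rule at levels $1,\dots,j$, so they send $x$ to the same node $v_0$ of level $j+1$. Let $v$ be a node at or below $v_0$ that $x$ reaches in both runs, and let $a$ be its anchor.

In the true run, both $a$ and $x$ pass through $v_0$. They thus have the same true digits at the parent of $v_0$, so every counter there satisfies $|\ell(x)-\ell(a)|<p_j$. Since $E_2$ does not occur, $d(x,a)\le\delta_j$. Since $E_3$ does not occur, (6) applies to every quiet counter at $v$. The two oracles therefore compute the same digits at $v$. Descending one level at a time, they reach the same leaf and compute the same digits there.

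It remains to compare the outputs. Since $E_1$ does not occur, the cap on $N$ is not exceeded. Moreover, every dial has $|o(x)-o(a)|\le\Delta$, because only its exposed counters can have changed their digits.

A lock that is not live occurs only when $Q=2P$, and it has a dial with $P-\Delta\le\psi<2P-\Delta$. For that dial, $\psi+o(x)-o(a)$ lies in $[P-2\Delta,2P)$. So the lock is closed in the true run.

For a live lock, each integer $\psi+o(x)-o(a)$ lies in $[-2\Delta,P)$. Reduction modulo $Q$ fixes the nonnegative values and sends the negative ones into $[Q-2\Delta,Q)$, which is disjoint from $W$. So both oracles count the same open locks. ∎

*Proof of Theorem 4.* By Lemma 10 and Claims 11 and 12, the acceptance probabilities of the algorithm under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ differ by at most $2^{-\Omega(\Delta)}$. Averaging over random coins extends this bound to randomized $r$-round algorithms with at most $k^s$ queries. By Lemmas 7 and 9, a correct algorithm would achieve a difference of at least $2/3-O(1/K)$. This is a contradiction when $c$ is small enough. ∎

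## 5 Testing $r$-round trees in $r$ rounds

We now prove Theorem 5. The tester follows a random path in a tree that reads, in each round, all variables that are currently influential. The following lemma says that each such batch removes one round from the function, up to a small error.

**Lemma 13.** *For every $h\colon\{0,1\}^n\to\{\pm1\}$, every $j\ge1$, and every $J\subseteq[n]$ such that $\mathrm{Inf}_i(h)\le\gamma$ for all $i\notin J$,*

$$
\mathbf E_x\big[\mathrm{dist}(h_{J\to x},\mathcal T_{j-1,k})\big]\le\mathrm{dist}(h,\mathcal T_{j,k})+k\gamma/2.
$$

*Proof.* Let $g\in\mathcal T_{j,k}$ be closest to $h$, let $M$ be its first batch, and put $Z=M\setminus J$. For uniform $z$, resampling the coordinates of $Z$ one at a time shows that $\mathbf E_z[\mathrm{dist}(h,h_{Z\to z})]\le k\gamma/2$. Also, $\mathbf E_z[\mathrm{dist}(h_{Z\to z},g_{Z\to z})]=\mathrm{dist}(h,g)$. So some $g'=g_{Z\to z}$ satisfies $\mathrm{dist}(h,g')\le\mathrm{dist}(h,g)+k\gamma/2$.

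In $g'_{J\to x}$ the entire first batch is fixed, so this function belongs to $\mathcal T_{j-1,k}$. Its average distance from $h_{J\to x}$ is $\mathrm{dist}(h,g')$. ∎

Let $\rho=1-1/k$, and define the noisy influences

$$
I_i(h)=\sum_{S\ni i}\rho^{|S|-1}\widehat h(S)^2.
$$

Since $a\rho^{a-1}\le1+\rho+\dots+\rho^{a-1}\le k$, we have $\sum_iI_i(h)\le k$. If $h$ has degree at most $k$, then $\mathrm{Inf}_i(h)\le3I_i(h)$.

All the $I_i(h)$ can be estimated from the same queries. Draw a uniform $y$ and a $(1/k)$-random set $U$. Multiply $h(y)h(y^U)$ by $1/\rho$ if $i\notin U$, and by $-k$ if $i\in U$. By (1), the result has expectation $I_i(h)$, and its absolute value is at most $k$. Thus $O(k^2\tau^{-2}\log(n/\tau))$ non-adaptive queries estimate every $I_i(h)$ to within $\tau$, with total failure probability at most $\tau$.

*Proof of Theorem 5.* Set $\tau=\epsilon/(40rk^2)$, so that $K=\lceil rk/\tau\rceil$, and set $\beta=1/(2K)$. One *trial* proceeds as follows.

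1. Draw a uniform $x$ and a $\beta$-random set $V$. In the first round, query $f(x)$ and $f(x^V)$. Set $C_0=\emptyset$ and $h_0=f$.
2. In round $j=1,\dots,r$, estimate the noisy influences of $h_{j-1}$ as above, using fresh randomness. Let $J_j$ consist of the coordinates outside $C_{j-1}$ whose estimates are at least $2\tau$. If $|J_j|>k/\tau$, replace $J_j$ by $\emptyset$. Set $C_j=C_{j-1}\cup J_j$ and $h_j=f_{C_j\to x}$.
3. Raise a *flag* if $V\cap C_r=\emptyset$ and $f(x)\ne f(x^V)$.

Once the estimation randomness is fixed, step 2 is an $r$-round decision tree that reads at most $K$ bits of $x$. Given its leaf, the other bits of $x$ are uniform. By (1), the conditional probability of a flag is

$$
(1-\beta)^{|C_r|}\cdot\frac12\sum_S\big(1-(1-\beta)^{|S|}\big)\widehat h_r(S)^2. \tag{7}
$$

Suppose that $f$ is $\epsilon$-far from $\mathcal T_{r,K}$. Labeling each leaf with its best constant gives a member of $\mathcal T_{r,K}$, so $\mathbf E[\mathrm{Var}(h_r)]\ge2\epsilon$. Expression (7) is at least $\beta\,\mathrm{Var}(h_r)/4$. A flag therefore has probability at least $\beta\epsilon/2$.

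Suppose instead that $f\in\mathcal T_{r,k}$. Then every $h_j$ has degree at most $k$. When the estimates in round $j$ are accurate, every selected coordinate has noisy influence at least $\tau$, so $J_j$ is not replaced. Every coordinate outside $J_j$ then has influence at most $9\tau$ on $h_{j-1}$. The bits of $x$ in $J_j$ are uniform given the choices made so far, so Lemma 13 gives

$$
\mathbf E[\mathrm{dist}(h_j,\mathcal T_{r-j,k})]\le\mathbf E[\mathrm{dist}(h_{j-1},\mathcal T_{r-j+1,k})]+\frac{9k\tau}2+\tau.
$$

Hence $\mathbf E[\mathrm{Var}(h_r)]\le20rk\tau$. Expression (7) is at most $\beta k\,\mathrm{Var}(h_r)/2$, so a flag has probability at most $10\beta rk^2\tau=\beta\epsilon/4$.

Run $O(1/(\beta\epsilon))$ independent trials in parallel, and accept if the fraction that raise flags is below $3\beta\epsilon/8$. A Chernoff bound gives correctness. The total number of queries is $\mathrm{poly}(k/\epsilon)\log n$. ∎

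## 6 The non-adaptive query complexity of testing two-round trees

### 6.1 The lower bound

Let $k$ be large and $n\ge k^6$. Set $t=\lfloor k/3\rfloor$, $b=\lceil100\sqrt k\rceil$ and $p=\lfloor t/b\rfloor=\Theta(\sqrt k)$.

Draw a list $M$ of $t$ independent uniform indices, and let $\Gamma(x)$ be the corresponding list of bits of $x$. For each address $\gamma$, independently draw a random signed linear form $\ell_\gamma$ with $t$ terms, as in Section 2. For each $\gamma$ and each integer $z$ with $|z|\le t$, draw a list $A_{\gamma,z}$ of $b$ independent uniform indices. Define

$$
f(x)=\prod_{i\in A_{\gamma,z}}(-1)^{x_i},\qquad
\gamma=\Gamma(x),\qquad
z=\begin{cases}\ell_\gamma(x)\bmod p&\text{in the yes-case,}\\ \ell_\gamma(x)&\text{in the no-case.}\end{cases}
$$

A yes-function can be evaluated by first reading $M$, and then reading $\ell_\gamma$ together with $A_{\gamma,0},\dots,A_{\gamma,p-1}$. Since $2t+pb\le k$, it belongs to $\mathcal T_{2,k}$.

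**Lemma 14.** *With probability $1-o(1)$, a no-function is $0.49$-far from $\mathcal T_{2,k}$.*

*Proof.* Call $\gamma$ *regular* if no index is repeated among $M$, $\ell_\gamma$ and the lists $A_{\gamma,z}$. These contain $O(k^{3/2})$ indices, so the expected fraction of inputs with an irregular address is $O(k^3/n)$.

Let $\alpha_i$ be the fraction of inputs $x$ for which $i$ occurs in $\ell_{\Gamma(x)}$. Then $\sum_i\alpha_i^2$ is the average number of indices shared by the forms of two independent inputs. Such inputs have the same address with probability at most $2^{-t}+t^2/n$, and distinct addresses have independent forms. Thus

$$
\mathbf E\Big[\sum_i\alpha_i^2\Big]\le t\Big(2^{-t}+\frac{t^2}n\Big)+\frac{t^2}n=O(k^{-3}).
$$

So with probability $1-o(1)$, an $o(1)$ fraction of inputs have irregular addresses and $k\max_i\alpha_i=o(1)$.

Fix such an $f$, and let $g\in\mathcal T_{2,k}$ have first batch $M'$. For all but an $o(1)$ fraction of inputs, the address $\gamma$ is regular and $\ell_\gamma$ avoids $M'$. Condition on values of the bits in $M\cup M'$ for which this holds. These values determine the set $J\supseteq M'$ of at most $k$ variables that $g$ reads.

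At most $k/b$ of the lists $A_{\gamma,z}$ are contained in $J$. The value $\ell_\gamma(x)$ is still a shifted $\mathrm{Bin}(t,1/2)$. It therefore selects one of these lists with probability at most $k/(b\sqrt{t+1})<0.018$. If it selects any other list, that list contains a variable outside $J$. Flipping this variable negates $f$ and preserves $\gamma$, $z$ and $g$. Consequently $|\mathbf E[fg]|\le0.018+o(1)<0.02$. ∎

Now fix $q$ non-adaptive queries. Call a pair $x,y$ *bad* if they have a common address $\gamma$ and $|\ell_\gamma(x)-\ell_\gamma(y)|\ge p$. Let $\delta=d(x,y)$. The addresses agree with probability $(1-\delta)^t$. Given this, the number $X$ of terms of $\ell_\gamma$ on which $x$ and $y$ differ is $\mathrm{Bin}(t,\delta)$. So the pair is bad with probability at most

$$
(1-\delta)^t\cdot2^{-p}\,\mathbf E[2^X]=2^{-p}(1-\delta)^t(1+\delta)^t\le2^{-p}.
$$

Fix $M$ and all the forms so that no pair is bad. Two queries then use the same list in the yes-case exactly when they do so in the no-case. As the lists are independent and identically distributed, the answers have the same distribution in both cases.

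The distinguishing advantage is therefore at most $q^22^{-p}$. Averaging over the tester's coins and applying Lemma 14 gives $q=2^{\Omega(\sqrt k)}$.

### 6.2 The upper bound

We assign a score to every possible first batch, and then estimate all the scores from one set of queries. Let

$$
\rho=1-1/k,\qquad R=\lceil8k(k+1)/\epsilon\rceil,\qquad\lambda=\epsilon/(16k),
$$

and note that $\rho^k\ge1/4$. For $M,T\subseteq[n]$ with $|M|\le k$, define

$$
g_T(y)=f(y)\,\mathbf E[f(y^T)],\qquad G_{M,T}(x)=\mathbf E_y[g_T(y)\mid y_M=x_M].
$$

When $T\cap M=\emptyset$, equation (1) shows that $G_{M,T}(x)$ is the Fourier weight of $f_{M\to x}$ on sets disjoint from $T$. In particular, it lies in $[0,1]$. With $T$ a $(1/k)$-random set, put

$$
\Psi_M(x)=\mathbf E_T\big[\mathbf 1\{T\cap M=\emptyset\}\,G_{M,T}(x)^R\big],\qquad
\Lambda_M=\mathbf E_x\big[\max\{0,\rho^k-\Psi_M(x)\}\big].
$$

**Lemma 15.** *If $f\in\mathcal T_{2,k}$, then $\Lambda_M=0$ for some $M$ of size at most $k$. If $f$ is $\epsilon$-far from $\mathcal T_{2,k}$, then $\Lambda_M\ge\lambda$ for every such $M$.*

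*Proof.* Let $h=f_{M\to x}$. Draw independent sets $S_1,\dots,S_R$, each equal to $S$ with probability $\widehat h(S)^2$. These sets avoid $M$, so

$$
\Psi_M(x)=\mathbf E\big[\rho^{|M|+|S_1\cup\dots\cup S_R|}\big].
$$

If $M$ is the first batch of a two-round tree for $f$, then $h$ is a $(k-|M|)$-junta. Hence $\Psi_M(x)\ge\rho^k$ for every $x$.

Suppose that $f$ is $\epsilon$-far from $\mathcal T_{2,k}$, and fix $M$. For at least an $\epsilon/2$ fraction of inputs $x$, the function $h$ is $(\epsilon/2)$-far from all $(k-|M|)$-juntas. For such an $x$ and any $J$ with $|J|\le k-|M|$, equation (1) gives

$$
\sum_{S\not\subseteq J}\widehat h(S)^2=\mathbf E_z[\mathrm{Var}(h_{J\to z})]\ge\epsilon.
$$

Thus, while the union of the samples has at most $k-|M|$ elements, each new sample enlarges it with probability at least $\epsilon$. The expected number of samples needed to exceed that size is at most $(k+1)/\epsilon$. By Markov's inequality, $R$ samples suffice except with probability $1/(8k)$. So

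$$
\Psi_M(x)\le\rho^{k+1}+\frac1{8k}\le\rho^k-\frac1{8k},
$$

and $\Lambda_M\ge\lambda$ follows. ∎

Set $\eta=\lambda/(16R)$. The next lemma is a version of the local estimation method of [NP24].

**Lemma 16.** *There is a procedure that, given $x$ and $T$, makes $(k/\epsilon)^{O(\sqrt k)}$ non-adaptive queries and outputs a number $\widetilde G_{M,T}(x)\in[0,1]$ for every $M$ of size at most $k$. For each such $M$ disjoint from $T$,*

$$
\mathbf E\big|\widetilde G_{M,T}(x)-G_{M,T}(x)\big|\le2\eta,
$$

*where the expectation is over uniform $x$ and the procedure's randomness.*

*Proof.* Let $C_D$ be the Chebyshev polynomial of degree $D$. It is bounded by 1 in absolute value on $[-1,1]$, the absolute values of its coefficients sum to at most $3^D$, and $C_D(1/\rho)\ge\frac12(1+\sqrt{2/k})^D$. Hence, for some $D=O(\sqrt k\log(1/\eta))$, the polynomial

$$
H(z)=\frac{C_D(z/\rho)}{C_D(1/\rho)}=\sum_{a=0}^Dc_az^a
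$$

satisfies $H(1)=1$, $|H|\le\eta$ on $[0,\rho]$, and $\sum_a|c_a|\le6^D$.

Let $\mathsf N_M$ be the noise operator that resamples each coordinate outside $M$ with probability $1/k$. It multiplies the Fourier coefficient at $S$ by $\rho^{|S\setminus M|}$. Since $G_{M,T}$ is the part of $g_T$ supported on subsets of $M$, Parseval's identity gives

$$
\|H(\mathsf N_M)g_T-G_{M,T}\|_2\le\eta. \tag{8}
$$

For $a=0,\dots,D$, draw a $(1-\rho^a)$-random set $U_a$, and query $f$ at $y_a=x^{U_a}$ and at $y_a^T$. These queries do not depend on $M$. For each $M$, compute

$$
Y_M=\sum_{a=0}^Dc_a\,\rho^{-a|M|}\,\mathbf 1\{U_a\cap M=\emptyset\}\,f(y_a)f(y_a^T).
$$

Then $\mathbf E[Y_M\mid x]=H(\mathsf N_M)g_T(x)$ and $|Y_M|\le24^D$. The average of $\lceil24^{2D}/\eta^2\rceil$ independent copies has conditional standard deviation at most $\eta$. Clip this average to $[0,1]$, which cannot increase its distance from $G_{M,T}(x)$, and apply (8). ∎

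One trial of the tester draws a uniform $x$ and $\lceil64/\lambda^2\rceil$ independent $(1/k)$-random sets $T$. For each $M$, let $\widetilde\Psi_M$ be the average of $\mathbf 1\{T\cap M=\emptyset\}\widetilde G_{M,T}(x)^R$ over these sets. The map $z\mapsto z^R$ is $R$-Lipschitz on $[0,1]$, so

$$
\mathbf E\big|\widetilde\Psi_M-\Psi_M(x)\big|\le2\eta R+\lambda/8=\lambda/4.
$$

The trial's score $\max\{0,\rho^k-\widetilde\Psi_M\}$ thus lies in $[0,1]$, and its expectation is within $\lambda/4$ of $\Lambda_M$.

Run $O(k\lambda^{-2}\log n)$ independent trials, and accept if some $M$ has average score below $\lambda/2$. There are at most $(n+1)^k$ choices of $M$. By Hoeffding's inequality and a union bound, with probability at least $5/6$ every average differs from its expectation by less than $\lambda/4$. Lemma 15 then gives correctness.

The tester is non-adaptive and makes $(k/\epsilon)^{O(\sqrt k)}\log n$ queries. This completes the proof of Theorem 3. ∎

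## Appendix A. Proofs of Theorem 1 and Corollary 2 from Theorems 4 and 5

*Proof of Theorem 1.* For the upper bound, apply Theorem 5 with $r+1$ rounds and $\epsilon=0.49$. Its depth parameter is $O(k^3\log^2k)$, which is at most $k^4$ for large $k$. The algorithm therefore rejects every function that is $0.49$-far from $\mathrm{DT}_{k^4}$.

For the lower bound, choose $c_0$ so that $c\,k^{1/(2r+26)}\ge4$ whenever $r\le c_0\log k$ and $k$ is large. Then apply Theorem 4 with $K=k^4$. ∎

*Proof of Corollary 2.* Suppose that the algorithm uses $r$ rounds. For large $k$ it makes at most $k^{C+1}$ queries, and it accepts every member of $\mathcal T_{r+1,k}\subseteq\mathrm{DT}_k$. If $c\,k^{1/(2r+26)}\ge C+1$, this contradicts Theorem 4 with $K=k^C$. Hence

$$
2r+26>\frac{\log k}{\log((C+1)/c)},
$$

so $r=\Omega(\log k)$. ∎
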